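# Multi-Adversarial Team Games and the Limit of Tractability: A Trichotomy for Nash Equilibria

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Few classes of multiplayer games are known to admit a fully polynomial-time approximation scheme (FPTAS) for Nash equilibria. The main examples are zero-sum polymatrix games and Multi-Adversarial Team Games (MATGs), which subsume potential games and adversarial team games. We prove that this list is complete in a precise sense. Consider any class of normal-form games with a fixed number of players that is closed under convex combinations and under renaming, duplicating and deleting actions. Either its games split into a sequence of zero-sum polymatrix games and MATGs, and it admits an FPTAS, or computing an equilibrium is PPAD-complete even at inverse-polynomial accuracy. In the first case we also determine whether exact equilibria are computable in polynomial time or the problem is CLS-complete. The classification is explicit and depends only on the $2\times2$ subgames. In particular, MATGs form a maximal tractable class.

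## KEYWORDS

Multi-Adversarial Team Games; Nash Equilibria; Complexity Classification; FPTAS; CLS; PPAD

## 1 INTRODUCTION

Computing a Nash equilibrium (NE) is PPAD-complete, even with two players and inverse-polynomial accuracy [11, 12]. Efficient algorithms for multiplayer games have therefore been found one class at a time. Zero-sum polymatrix games are solved by linear programming [9], and potential games by improvement dynamics [21]. The adversarial team games of von Stengel and Koller [23] admit an FPTAS [1]. Maddila, Sabbadin and Vinyals [19] extended this FPTAS to MATGs, in which a team faces several independent adversaries. They present their result as a step towards locating the limit of tractability of multiplayer games.

Many further extensions look plausible. Two adversaries might interact. Teammates might weigh the adversaries differently. A team might be attached to a zero-sum network. We treat all such proposals at once by asking: *which patterns of cooperation and competition allow Nash equilibria to be computed efficiently?*

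**Related work.** Cai and Daskalakis [10] proved PPAD-hardness for polymatrix games with strictly competitive edges, and for three teams with coordination and zero-sum edges. Building on [6], two recent papers [3, 7] proved PPAD-hardness for quadratic min-max optimisation and for two-team polymatrix games with two players per team. At exponentially small accuracy, CLS-completeness is known for adversarial team games [1], even with three players [2]. It is also known for polymatrix games with independent adversaries [15] and for many-player network coordination games [4]. Each of these results concerns one particular class. Our aim is a classification in the spirit of Schaefer's theorem [22]. Its invariant is built from the payoff cross-differences that are used to recognise potential and zero-sum games [16, 21].

**Original contributions.** *First*, we associate with every convex hereditary class of games one subspace of $\mathbb Q^2$ per pair of players. We prove that these subspaces determine whether the class is polynomial-time solvable, CLS-complete or PPAD-complete (Theorem 3). *Second*, we prove the lower bounds that this requires. The main one says that any inconsistency, however small, in the players' relative stakes around a cycle causes PPAD-hardness, even when all interactions are cooperative. We also show that a path of four players with a single zero-sum edge is PPAD-hard, which strengthens the two-against-two result of [3, 7]. *Finally*, we deduce that the independence assumption of [19] is necessary: unless PPAD is solvable in polynomial time, no convex hereditary class with an FPTAS properly extends the MATGs with at least two teammates, up to strategic equivalence.

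## 2 CONVEX HEREDITARY CLASSES OF GAMES

The number $n$ of players is fixed throughout. A game consists of finite nonempty action sets $\mathcal A_1,\dots,\mathcal A_n$ and an explicitly listed payoff function $u=(u_1,\dots,u_n)$ on $\prod_i\mathcal A_i$, with rational values in $[-1,1]$. An $\varepsilon$-NE is a profile of independent mixed strategies from which no player can gain more than $\varepsilon$ by deviating. Games $u,u'$ are *strategically equivalent* if, for some $\lambda_i>0$, each $u_i'-\lambda_iu_i$ is independent of player $i$'s action.

In an MATG, the players are divided into a team and a set of adversaries. Adversary $j$ receives $U_j(\mathbf a,b_j)$, where $\mathbf a$ is the team's action profile and $b_j$ is its own action. Every teammate receives $-\sum_jU_j(\mathbf a,b_j)$.

**Definition 1 (Convex hereditary class).** A nonempty class $\mathcal C$ of $n$-player games is

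- *hereditary* if, for all $u\in\mathcal C$ and all maps $\varphi_i:\mathcal A_i'\to\mathcal A_i$, the game $u(\varphi_1(\cdot),\dots,\varphi_n(\cdot))$ belongs to $\mathcal C$;
- *convex* if $tu+(1-t)u'\in\mathcal C$ for all $u,u'\in\mathcal C$ with the same action sets and all rational $t\in[0,1]$.

The problem $\mathrm{Nash}(\mathcal C)$ asks for an $\varepsilon$-NE of a given $u\in\mathcal C$, with $\varepsilon>0$ written in binary.

Heredity allows actions to be renamed, duplicated and deleted. Convexity allows a lottery to decide which game is played. Potential games, zero-sum games, zero-sum polymatrix games and graphical games on a given graph all qualify. So do two-team games and MATGs with a given partition of the players. More generally, so does every class of the form
$$u_i=\sum_e w_{e,i}\,f_e(a_{S_e}),$$
where the scopes $S_e\subseteq[n]$ and rational weights $w_{e,i}$ are fixed and the functions $f_e$ are arbitrary. Games of fixed rank [18] and symmetric games do not qualify.

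**Definition 2 (Interaction spaces).** Choose players $i\ne j$, actions $a,a'$ of $i$, actions $b,b'$ of $j$, and one action for every other player. The associated *cross-difference* is the pair $(w_i,w_j)$ formed by coordinates $i$ and $j$ of
$$u(a,b)-u(a,b')-u(a',b)+u(a',b').$$
The *interaction space* $W_{ij}\subseteq\mathbb Q^2$ is the span of all these pairs, over all games in $\mathcal C$.

Player $j$ *influences* player $i$ if some vector of $W_{ij}$ has $w_i\neq0$. The *blocks* of $\mathcal C$ are the strongly connected components of the influence digraph. A pair $ij$ is *cooperative* if $W_{ij}$ is a line of positive slope, and *competitive* if it is a line of negative slope.

**Definition 3 (Types of blocks).** A block $\mathcal B$ is *balanced* if there are rationals $\lambda_i>0$ such that $\lambda_i|w_i|=\lambda_j|w_j|$ for all distinct $i,j\in\mathcal B$ and all $w\in W_{ij}$. In a balanced block, every pair is cooperative, is competitive, or has $W_{ij}=\{0\}$. A balanced block is

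- a *zero-sum block* if it has no cooperative pair;
- a *team block* if it splits into a team $T$ and a possibly empty set $D$ of adversaries, so that every cooperative pair lies inside $T$ and every competitive pair joins $T$ to $D$.

A block is *tame* if it is a zero-sum block or a team block. It is *contested* if it has a cooperative pair each of whose members belongs to a competitive pair of the block.

**Example.** Place four players on a path. Let each edge carry an arbitrary common-payoff game ($+$) or an arbitrary zero-sum game ($-$). Table 1 shows what Theorem 3 gives.

**Table 1: Four players on a path.**

| Edge signs | Block | Complexity |
|---|---|---|
| $-\,-\,-$ | zero-sum | polynomial time |
| $+\,+\,+$, or $+\,+\,-$, or $+\,-\,-$ | team, not contested | polynomial time |
| $-\,+\,-$ | team, contested | FPTAS, CLS-complete |
| $+\,-\,+$ | not tame | PPAD-complete |

## 3 A TRICHOTOMY FOR NASH EQUILIBRIA

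This section gives the algorithm for classes whose blocks are tame, and then states the main result. The algorithm relies on three known results.

- **(A1)** An exact NE of a zero-sum polymatrix game is computable in polynomial time [9].
- **(A2)** MATGs admit an FPTAS [19, Theorem 3]. Computing an $\varepsilon$-NE of an explicitly listed MATG lies in CLS: it reduces to the single-adversary case [19, Theorem 7], which lies in CLS [1].
- **(A3)** $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ [13], and both PPAD and PLS are closed under polynomial-time Turing reductions [8].

**Algorithm 1: Block-by-block equilibrium computation**

1. Order the blocks so that no player influences a player of an earlier block. Give every player an arbitrary pure strategy.
2. For each block $\mathcal B$ in this order:
   - Form the game on $\mathcal B$ induced by the current strategies of the other players.
   - Scale the payoff of each $i\in\mathcal B$ by $\lambda_i$ and rewrite the game using Lemma 1.
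   - Solve this game as in Proposition 2, and update the strategies in $\mathcal B$.
3. Return the resulting profile.

The rewriting step is a version of the usual cross-difference tests [16, 21].

**Lemma 1.** *Let $v$ be a game. The following hold after changing each $v_i$ by a function independent of $a_i$, and the changes are computable in polynomial time.*

*(a) If all cross-differences satisfy $w_i=-w_j$ and there are at least two players, then $v$ is a zero-sum polymatrix game.*

*(b) If there are signs $\sigma_i\in\{\pm1\}$ such that all cross-differences satisfy $\sigma_iw_i=\sigma_jw_j$, then $v_i=\sigma_i\Phi$ with $\Phi=\sum_S\Phi^S(a_S)$. Moreover, $\Phi^S=0$ whenever $S$ contains a pair whose cross-differences all vanish.*

*Proof.* Give every player a reference action $0$. For each set $S$ of players, put
$$v^S(a_S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,v(a_{S'},0).$$
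Möbius inversion gives $v=\sum_Sv^S$. The terms of $v_i$ with $i\notin S$ may be changed freely. For distinct $i,j\in S$, the pair $(v_i^S,v_j^S)$ is a signed sum of cross-differences.

In case (a), $v_i^S=-v_j^S$ for all distinct $i,j\in S$. These terms therefore vanish when $|S|\ge3$, and are zero-sum when $|S|=2$. Each term $v_i^{\{i\}}$ becomes zero-sum when it is charged to another player.

In case (b), $\sigma_iv_i^S$ is the same function for all $i\in S$. Call it $\Phi^S$, and put $\Phi^\emptyset=0$. □

**Proposition 2.** *If all blocks of $\mathcal C$ are tame, then $\mathrm{Nash}(\mathcal C)$ admits an FPTAS and lies in CLS. If moreover no block is contested, an exact NE is computable in polynomial time.*

*Proof.* If $j$ does not influence $i$, then $i$'s gain from a deviation does not depend on $j$'s strategy. Later updates in Algorithm 1 thus preserve the equilibrium conditions of earlier blocks, and it suffices to solve each induced game. Its cross-differences are averages of cross-differences of $u$, so they lie in the spaces $W_{ij}$. The weights $\lambda_i$ depend only on $\mathcal C$, so scaling changes the accuracy by a constant factor.

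A one-player block is trivial. Any other zero-sum block is solved exactly by Lemma 1(a) and (A1).

For a team block, apply Lemma 1(b) with $\sigma=1$ on $T$ and $\sigma=-1$ on $D$. If $D$ is empty, a pure maximiser of $\Phi$ is an NE. Otherwise, no term of $\Phi$ involves two adversaries, so $\Phi=-\sum_{j\in D}U_j(\mathbf a,b_j)$. This is an MATG. Since there are at most $n$ blocks, (A2) and (A3) give the first claim.

Now suppose that the team block is not contested. Call a teammate *exposed* if it belongs to a competitive pair of the block, and *sheltered* otherwise. No term of $\Phi$ involves two exposed teammates. For each pure profile $c$ of the sheltered teammates, the game among the remaining players therefore satisfies Lemma 1(a). Compute an exact NE $(x^c,y^c)$ of it, where $x^c$ belongs to the exposed teammates and $y^c$ to the adversaries.

The function $\Phi(c,x,y)$ is additive over exposed teammates for fixed $y$, and over adversaries for fixed $x$. Hence $(x^c,y^c)$ is a saddle point of $\Phi(c,\cdot,\cdot)$. Choose $c$ maximising $\operatorname{val}(c)=\Phi(c,x^c,y^c)$.

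Suppose that a sheltered teammate changes $c$ to $c'$. Its gain $\Delta=\Phi(c',x^c,y)-\Phi(c,x^c,y)$ does not depend on $y$. Consequently,
$$\operatorname{val}(c')\ \ge\ \Phi(c',x^c,y^{c'})\ =\ \Phi(c,x^c,y^{c'})+\Delta\ \ge\ \operatorname{val}(c)+\Delta .$$
So $\Delta\le0$, and $(c,x^c,y^c)$ is an exact NE. □

Our main result says that these algorithms cover all the tractable cases.

**Theorem 3 (Trichotomy).** *Let $\mathcal C$ be any convex hereditary class of $n$-player games.*

1. *If all blocks are tame and none is contested, an exact NE is computable in polynomial time.*
2. *If all blocks are tame and some block is contested, $\mathrm{Nash}(\mathcal C)$ admits an FPTAS and is CLS-complete.*
3. *If some block is not tame, $\mathrm{Nash}(\mathcal C)$ is PPAD-complete, even for inverse-polynomial $\varepsilon$.*

## 4 PROOF OF THE MAIN THEOREM

Membership in PPAD is standard [12], so only the lower bounds remain. Section 4.1 shows that a convex hereditary class can implement any network built from its interaction spaces. Section 4.2 treats the paths $+-+$ and $-+-$. Section 4.3 treats unbalanced cycles. Section 4.4 shows that these cases are exhaustive.

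We reduce from the following problems.

- **(H1)** Finding an $\varepsilon$-NE of a bimatrix game $(A,B)$ with $A,B\in[0,1]^{m\times m}$ is PPAD-hard for inverse-polynomial $\varepsilon$ [11].
- **(H2)** Let $q$ be a quadratic polynomial with coefficients in $[-1,1]$. For inverse-polynomial $\varepsilon$, it is PPAD-hard to find $x,y\in[0,1]^d$ such that $\langle\nabla_xq(x,y),x-x'\rangle\le\varepsilon$ and $\langle\nabla_yq(x,y),y'-y\rangle\le\varepsilon$ for all $x',y'\in[0,1]^d$ [7, Theorem 4.1]; see also [3].
- **(H3)** Given a quadratic polynomial $q$ and $\varepsilon$ in binary, it is CLS-hard to find $x\in[0,1]^d$ such that $\langle\nabla q(x),x-x'\rangle\le\varepsilon$ for all $x'\in[0,1]^d$ [14]. The coordinatewise approximate KKT conditions of [14] are obtained from such a point by rounding the coordinates within $\sqrt\varepsilon$ of the boundary.

### 4.1 From classes to networks

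**Definition 4 (Patterns and networks).** A *pattern* $G$ is a finite loopless multigraph in which each edge $e=ij$ has a label $(w_{e,i},w_{e,j})\in\mathbb Q^2$.

In a *$G$-network*, each agent $a$ has a *type*, which is a vertex of $G$. It chooses a point $x_a$ in the convex hull $K_a$ of a given list of rational points. Payoffs are sums of two kinds of terms:

- A *private term* pays an agent $a$ an affine function of $x_a$.
- A *link* joins agents $a,b$ whose types $i,j$ are the ends of an edge $e$. It is a function $f(x_a,x_b)$, affine in each argument. It pays $w_{e,i}f$ to $a$ and $w_{e,j}f$ to $b$.

The *field* $F_a$ is the gradient of $a$'s payoff in $x_a$, and does not depend on $x_a$. An *$\varepsilon$-equilibrium* satisfies $\langle F_a,x'-x_a\rangle\le\varepsilon$ for all $a$ and all $x'\in K_a$.

Call $G$ *hard* if finding an $\varepsilon$-equilibrium is PPAD-hard for $G$-networks with some constant number of agents, when $1/\varepsilon$ and the absolute values of all input numbers are polynomially bounded. Call $G$ *CLS-hard* if the problem is CLS-hard for some constant number of agents, without these bounds.

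Three observations will be used freely.

- Both properties pass from $G'$ to $G$ if there is a label-preserving homomorphism $G'\to G$, since every $G'$-network is then a $G$-network.
- Neither property changes when a label is multiplied by a nonzero rational, or when all label entries at one vertex are multiplied by a positive rational.
- A pattern containing two parallel edges with linearly independent labels is hard. Combinations of their links give every bimatrix game, so (H1) applies.

For a block $\mathcal B$, let $G_{\mathcal B}$ be the following pattern on $\mathcal B$. For each pair $ij$, choose a basis of $W_{ij}$ consisting of cross-differences, and add one edge labelled by each basis vector.

**Lemma 4.** *Let $|\mathcal B|\ge2$. If $G_{\mathcal B}$ is hard, then $\mathrm{Nash}(\mathcal C)$ is PPAD-hard for inverse-polynomial $\varepsilon$. If $G_{\mathcal B}$ is CLS-hard, so is $\mathrm{Nash}(\mathcal C)$.*

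*Proof.* Fix an edge $e=ij$. By heredity, $\mathcal C$ contains a game $g(s,t)$, with $s,t\in\{\pm1\}$ and one action for every other player, whose cross-difference is the label of $e$. Averaging $g(s,t)$ and $g(-s,-t)$ gives a game $c+st\,\tilde w/4$ in $\mathcal C$. Here $c,\tilde w\in\mathbb Q^n$ are constants, and $\tilde w$ extends the label.

On arbitrary action sets, heredity now gives the games $c+\varphi(a_i)\psi(a_j)\tilde w/4$ for all sign functions $\varphi,\psi$. The indicator of a pair of actions has the form $(1+\varphi)(1+\psi)/4$. Both it and its negative are therefore averages of products of sign functions. By convexity,
$$c+f(a_i,a_j)\,\tilde w\in\mathcal C\qquad\text{for every rational $f$ with }\sum_{a_i,a_j}|f(a_i,a_j)|\le\tfrac14. \tag{1}$$

Given a network, let an action of player $i$ select one listed point for each agent of type $i$. A player without agents has one action. The action sets have polynomial size because the number of agents is constant.

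Each link, multiplied by a small common factor $\delta>0$, is implemented by a game of the form (1). So is each private term of an agent of type $i$: use a function of $a_i$ alone on an edge with $w_{e,i}\ne0$, which exists by strong connectivity. All additional payments in these games are independent of their recipients' actions.

Average the resulting $N$ games. The average belongs to $\mathcal C$. Up to terms independent of $a_i$, player $i$ receives $\delta/N$ times the total payoff of its agents.

Take an $(\varepsilon\delta/N)$-NE, and let $x_a$ be the expected point selected for agent $a$. Agents of the same type are never linked, and different players randomise independently. Player $i$ can therefore move any one of its agents to any point of $K_a$, and gains $\delta/N$ times that agent's gain. Hence $(x_a)$ is an $\varepsilon$-equilibrium. Finally, $1/\delta$ can be taken polynomial in the size of the network and the magnitude of its numbers. □

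**Error convention.** In each reduction below, $S$ bounds the length of the source instance, the absolute values of its numbers, and $1/\varepsilon$. Unless stated otherwise, we consider an $\eta$-equilibrium of the constructed network, where $1/\eta$ is a large integer. We write $\alpha\approx\beta$ if $\|\alpha-\beta\|_\infty\le\mathrm{poly}(S)\sqrt\eta$, for a polynomial independent of $\eta$.

If the original agents keep their strategy sets, and their fields are preserved up to $\approx$, then they form an $\varepsilon$-equilibrium for a suitable $\eta=1/\mathrm{poly}(S)$. Only a constant number of reductions is ever composed.

### 4.2 Competitive edges

Write $+$ for the label $(1,1)$ and $-$ for the label $(1,-1)$. A competitive edge has two uses: it transmits interactions and it enforces constraints.

**Lemma 5 (Transmission).** *Let $G$ contain a path $i_0i_1i_2i_3$ whose labels, read along the path, are $(\alpha_1,\beta_1)$, $(\alpha_2,\beta_2)$, $(\alpha_3,\beta_3)$, with $\alpha_2\beta_2<0$. Obtain $G'$ by adding an edge $i_0i_3$ labelled $(\alpha_1\alpha_2\alpha_3,\ \beta_1\beta_2\beta_3)$. If $G'$ is hard, so is $G$.*

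*Proof.* Consider agents $a,b$ of types $i_0,i_3$. Write the sum of their links along the new edge as $\langle\varphi(x_a),\psi(x_b)\rangle$, with $\varphi,\psi$ affine maps. Put
$$X^*=\alpha_2\alpha_3\,\psi(x_b),\qquad Y^*=\beta_1\beta_2\,\varphi(x_a).$$
Add agents $X,Y$ of types $i_1,i_2$. Each chooses a point in an $\ell_1$-ball whose radius exceeds every possible $\|X^*\|_1$ and $\|Y^*\|_1$ by at least $1$. Replace the original links by the three links
$$\langle\varphi(x_a),X\rangle,\qquad-\frac{\langle X,Y\rangle}{\alpha_2\beta_2},\qquad\langle Y,\psi(x_b)\rangle .$$

The fields of $X$ and $Y$ are $(Y^*-Y)/\beta_2$ and $(X^*-X)/\alpha_2$. Apply their equilibrium conditions to the deviations $X^*+e$ and $Y^*+e'$, where $e,e'$ are signed coordinate vectors. Multiply the two inequalities by $|\beta_2|$ and $|\alpha_2|$ respectively, and add them. The terms $\langle X^*-X,Y^*-Y\rangle$ cancel because $\alpha_2\beta_2<0$. The best choice of $e,e'$ gives
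$$\|X-X^*\|_\infty+\|Y-Y^*\|_\infty\le(|\alpha_2|+|\beta_2|)\,\eta .$$
Thus the fields of $a$ and $b$ are preserved up to $\approx$. □

A *constrained agent* has a nonempty strategy set $K\subseteq[0,1]^N$ given by affine inequalities $h_1,\dots,h_t\le0$. Put $h_0=0$, $\nu(x)=\max_{0\le c\le t}h_c(x)$, and $\Sigma=\{x\ge0:\sum_lx_l\le N\}$. We require a polynomial-time map that rounds each $x\in\Sigma$ to some $\hat x\in K$ with $\|x-\hat x\|_\infty\le H\nu(x)$. For a cube, $H=1$.

The next lemma is a penalty argument, similar to the copy gadget in [3].

**Lemma 6 (Constraints).** *Allow constrained agents at types incident to a $-$ edge. This does not change whether $G$ is hard, if $H$ is polynomially bounded. It does not change whether $G$ is CLS-hard, if $\log H$ is polynomially bounded.*

*Proof.* Give each constrained agent the simplex $\Sigma$ as its strategy set. Across the $-$ edge, add a guard who chooses a distribution $y$ on $\{0,\dots,t\}$. The agent pays the guard $\Lambda\sum_cy_ch_c(x)$, where $\Lambda=H/\eta$.

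The guard's equilibrium condition makes this payment at least $\Lambda\nu(x)-\eta$. At any $x'\in K$ the payment would be nonpositive. If $F$ is the agent's field from all other terms, it follows that
$$\langle F,x'-x\rangle+\Lambda\nu(x)\le2\eta\qquad\text{for all }x'\in K .$$
Hence $\langle F,x'-x\rangle\le2\eta$ and $\|x-\hat x\|_\infty\le\mathrm{poly}(S)\,\eta$. Rounding all constrained agents gives a $\mathrm{poly}(S)\eta$-equilibrium of the original network. The construction depends on $H$ and $\eta$ only through the number $\Lambda$, which proves both statements. □

We will use the following decomposition. Since $x_ix_j=2\big(\frac{x_i+x_j}2\big)^2-\frac12x_i^2-\frac12x_j^2$, every quadratic polynomial can be written as
$$q_0(x)+\sum_rc_r\,s_r(x)^2, \tag{2}$$
where $q_0$ is affine and each $s_r$ is a coordinate or the mean of two coordinates. In particular, $s_r\in[0,1]$ on the unit cube.

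**Proposition 7.** *The path $+-+$ is hard.*

*Proof.* Number its vertices $1,2,3,4$. By Lemma 5 we may add a $-$ edge between $1$ and $4$. By Lemma 6, agents of every type may then choose from cubes.

Take an instance $q(x,y)$ of (H2). Give $x$ to an agent of type $2$ and $y$ to an agent of type $3$. We must produce the fields $-\nabla_xq$ and $\nabla_yq$. The monomials $x_iy_j$ form a link on the middle edge, and affine parts give private terms. By (2), it remains to give $x$ the field $-\sum_r2c_rs_r(x)\nabla s_r$, and to do the analogous thing for $y$. As in [3, 7], we use auxiliary variables that approximate a derivative by a step function.

Add one helper agent of type $1$ for the indices with $c_r<0$, and one of type $3$ for those with $c_r>0$. Put $\ell=1/\eta$. For each of its indices $r$, a helper chooses $t_{r,1},\dots,t_{r,\ell}\in[0,1]$, with mean $\bar t_r$, and receives
$$2|c_r|\Big(\bar t_r\,s_r(x)-\sum_{l=1}^{\ell}\frac{l\,t_{r,l}}{\ell^2}\Big). \tag{3}$$
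The first term is a link and the second is private. By the choice of types, the link pays $-2c_r\bar t_rs_r(x)$ to the agent choosing $x$.

Write $s=s_r(x)$, and view $(t_{r,l})_l$ as a step function $t:[0,1]\to[0,1]$. The sum in (3) is at least $\int_0^1\xi\,t(\xi)\,d\xi\ge\bar t_r^{\,2}/2$. The bracket is therefore at most $s^2/2-(s-\bar t_r)^2/2$. On the other hand, choosing $t_{r,l}=1$ when $l/\ell\le s$, and $0$ otherwise, makes it at least $s^2/2-\eta$.

Hence $|c_r|(s-\bar t_r)^2\le(1+2|c_r|)\eta$. So $c_r\bar t_r\approx c_rs_r(x)$, which gives the required field. Two further helpers, of types $4$ and $2$, treat $y$ in the same way. □

**Proposition 8.** *The path $-+-$ is CLS-hard.*

*Proof.* We use the sawtooth approximation of the square [5, 24]. A *ladder* over $s\in[0,1]$ is a vector $g=(g_1,\dots,g_L)$ such that, with $g_0=s$,
$$0\le g_j\le\min(2g_{j-1},\,2-2g_{j-1})\qquad(1\le j\le L).$$
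Define the linear function $\operatorname{sq}(s,g)=s-\sum_{j=1}^L4^{-j}g_j$, and let $\psi(s)=s(1-s)$.

The function $g+\psi(g)=2g-g^2$ is increasing on $[0,1]$. It follows that $\psi(g_{j-1})\ge(g_j+\psi(g_j))/4$, with equality when $g_j$ attains its upper bound. Telescoping gives
$$\operatorname{sq}(s,g)\ge s^2\ \text{ for every ladder},\qquad\operatorname{sq}(s,g)\le s^2+4^{-L}\ \text{ for some ladder}. \tag{4}$$

Take an instance $q$ of (H3), written as in (2), and put $L=\lceil\log_4(1/\eta)\rceil$. An agent of type $2$ chooses $x\in[0,1]^d$ and, for each $r$ with $c_r>0$, a ladder $g^r$ over $s_r(x)$. An agent of type $3$ chooses, for each $r$ with $c_r<0$, a number $z_r\in[0,1]$ and a ladder $g^r$ over $z_r$. Through the $+$ edge, both minimise the cost
$$q_0(x)+\sum_{c_r>0}c_r\operatorname{sq}(s_r(x),g^r)+\sum_{c_r<0}|c_r|\big(\operatorname{sq}(z_r,g^r)-2z_rs_r(x)\big).$$

These are constrained agents with $H=2^{L+1}$. Indeed, clip $x$ and $z$ to their cubes, and then clip $g_1,g_2,\dots$ in turn to their allowed intervals. If the largest violation is $\nu$, the errors satisfy $e_0\le\nu$ and $e_j\le2e_{j-1}+\nu$. So Lemma 6 applies.

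Put $C=1+\sum_r|c_r|$. By (4), the second agent's equilibrium condition gives $|c_r|(z_r-s_r(x))^2\le C\eta$ whenever $c_r<0$. The first agent's condition shows that $x$ minimises
$$p(x)=q_0(x)+\sum_{c_r>0}c_rs_r(x)^2+\sum_{c_r<0}2c_rz_rs_r(x)$$
over the cube, up to an error $C\eta$. For any $x'$ in the cube and $\tau=\sqrt\eta$, we obtain
$$-C\eta\le p(x+\tau(x'-x))-p(x)\le\tau\langle\nabla p(x),x'-x\rangle+C\tau^2 .$$
Thus $\langle\nabla p(x),x-x'\rangle\le2C\sqrt\eta$. Since $\nabla p(x)\approx\nabla q(x)$, the point $x$ solves (H3) for some $\eta$ of polynomial bit length. The network has size polynomial in the input length and $\log(1/\eta)$. □

### 4.3 Unbalanced cycles

For $k\ge2$, let $Z(\theta_0,\dots,\theta_{k-1})$ be the cycle pattern on $\mathbb Z_k$ whose edge from $i$ to $i+1$ has label $(\theta_i,1)$. A link $f$ on this edge pays $\theta_if$ to its agent of type $i$ and $f$ to its agent of type $i+1$. Subscripts of $\theta$ are read modulo $k$.

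We will prove that this pattern is hard whenever $|\prod_i\theta_i|<1$. When the product is zero, imitation [20] with geometrically decreasing weights is enough.

**Lemma 9.** *If some $\theta_i$ is zero, then $Z(\theta_0,\dots,\theta_{k-1})$ is hard.*

*Proof.* Assume $\theta_{k-1}=0$, and take an instance $(A,B,\varepsilon)$ of (H1) with $\varepsilon\le1$. Put $C=1+\max_i|\theta_i|$ and $\delta=\varepsilon/(4m^2C)$.

For each type $j$, create two agents choosing distributions $x_j,y_j$ on $[m]$. Add the links $\delta^j\langle x_{j-1},x_j\rangle$ and $\delta^j\langle y_{j-1},y_j\rangle$ for $1\le j<k$. On the last edge, add $x_0^\top Ay_{k-1}$ and $x_{k-1}^\top By_0$. These two links pay only the agents of type $0$.

In a $\delta^k$-equilibrium, $x_0$ is a $C\delta$-best response to the payoff vector $Ay_{k-1}$. For $j\ge1$, $x_j$ is a $C\delta$-best response to the payoff vector $x_{j-1}$.

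Let $I$ be the set of rows that are more than $\varepsilon/2$ worse than a best response to $y_{k-1}$. Then $x_0(I)\le2C\delta/\varepsilon\le1/(2m)$. If $x_{j-1}(I)\le1/(2m)$, every coordinate of $x_{j-1}$ in $I$ is at least $1/(2m)$ below the largest coordinate. Hence $x_j(I)\le2mC\delta=\varepsilon/(2m)$.

By induction, $x_{k-1}$ is an $\varepsilon$-best response to $y_{k-1}$. The same argument applies with the roles exchanged. □

The difficult case is $0<\theta_i<1$ for all $i$. Every edge is then cooperative, and the $\theta_i$ may be arbitrarily close to $1$, where pure equilibria always exist. The usual zero-sum gadgets that force players to randomise are unavailable.

We proceed in two stages. First we transmit a constant number of scalars without feedback. We then use these scalars to stabilise a large ring, which transmits an entire mixed strategy.

A *channel* from an agent $a$ to another agent $b$, of arbitrary types, pays $f(x_a)g(x_b)$ to $b$ and nothing to $a$. Here $f$ and $g$ are real-valued affine functions.

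**Lemma 10 (Channels).** *Suppose $0<\theta_i\le\theta<1$ for all $i$. Allowing a constant number of channels does not change whether $Z(\theta_0,\dots,\theta_{k-1})$ is hard.*

*Proof.* **Adjacent types.** First suppose that $b$'s type follows $a$'s type. After rotating indices, these types are $0$ and $1$. We build a negative feedback loop, in the spirit of Jordan's matching-pennies game [17].

Put $K=4k$, and choose an integer $R$ with $(1-\theta)R\ge2+\max(\max|f|,\max|g|)$. Add agents $z_0,\dots,z_{K-1}\in[-R,R]$, where $z_j$ has type $j\bmod k$. Add the links
$$z_{j-1}z_j\ \ (1\le j<K),\qquad-z_{K-1}z_0,\qquad f(x_a)\,z_1,\qquad z_0\,g(x_b).$$
Put $h_0=\theta_0g(x_b)$, $h_1=f(x_a)$, and $h_j=0$ for $2\le j<K$. Extend both sequences to all integers by $z_{j+K}=-z_j$ and $h_{j+K}=-h_j$. The field of $z_j$ is
$$F_j=z_{j-1}+\theta_jz_{j+1}+h_j .$$
By symmetry of $[-R,R]$, the equilibrium conditions hold for all integers $j$.

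Suppose that $|z_{j-1}|\ge R-1$. Then $F_j$ has the sign of $z_{j-1}$, and $|F_j|\ge1$. Hence $z_j$ has the same sign and $|z_j|\ge R-1$. Repeating this $K$ times contradicts $z_{j-1+K}=-z_{j-1}$. Therefore every $|z_j|$ is less than $R-1$, which implies $|F_j|\le\eta$ for all $j$.

The linear map $z\mapsto(z_{j-1}+\theta_jz_{j+1})_j$ has an inverse of $\ell_\infty$-norm at most $1/(1-\theta)$. So $z$ is within $\eta/(1-\theta)$ of the solution of $F=0$. To compute that solution, put
$$P=\theta_0\theta_2\cdots\theta_{K-2},\qquad Q=\theta_1\theta_3\cdots\theta_{K-1}.$$
Since $K/2-1$ is odd, the equations with $j=2,4,\dots,K-2$ give $\theta_0z_1=Pz_{-1}$. Those with $j=3,5,\dots,K-1$ give $\theta_1z_2=Qz_0$. Substituting into the equations with $j=0,1$, we find that at the equilibrium
$$z_1\approx-\frac{P}{1+P}\,g(x_b),\qquad z_0\approx-\frac1{1+Q}\,f(x_a).$$

Add also the direct link $\frac P{1+P}f(x_a)g(x_b)$, which does not affect the fields $F_j$. The total new contribution to $a$'s field is now $\approx0$. The contribution to $b$'s field is $\approx-\kappa f(x_a)\nabla g$, where
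$$\kappa=\frac1{1+Q}-\frac P{1+P}>0$$
because $P,Q<1$. Running the construction with $-g/\kappa$ in place of $g$ implements the channel.

**Arbitrary types.** Insert a relay agent whose type follows that of $a$. It chooses $(t_1,t_2)$ in the convex hull of the points $(\tau,\tau^2)$, where $\tau$ ranges over a grid of mesh $\eta$ covering the range of $f$. It receives $2f(x_a)t_1-t_2$, through a channel from $a$ and a private term.

Since $t_2\ge t_1^2$, this payoff is at most $f^2-(t_1-f)^2$, whereas the best grid point earns at least $f^2-\eta^2$. Hence $t_1\approx f(x_a)$. We may thus replace the original channel by the channel $t_1g(x_b)$ from the relay to $b$. After at most $k-1$ insertions, every channel runs from a type to the next one, and the first construction applies. □

**Proposition 11.** *If $k\ge3$ and $0<\theta_i\le\theta<1$ for all $i$, then $Z(\theta_0,\dots,\theta_{k-1})$ is hard.*

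*Proof.* We may take $\theta=\max_i\theta_i$. Given an instance $(A,B)$ of (H1), put
$$\gamma=\frac{1-\theta}8,\qquad\sigma=\frac\gamma8,\qquad\ell=\frac k\eta,\qquad L=m\ell,\qquad M=B-\frac A{\theta_0},$$
and assume $\eta\le\gamma^2/8$. We construct a network with $k+3$ agents and $2k+1$ channels, which suffices by Lemma 10.

**The ring.** There is a variable $p_v\ge0$ for each $v\in\mathbb Z_L$. Ring agent $i$ has type $i$. It controls the variables with $v\equiv i\pmod k$, subject to their sum, its *mass*, being at most $2L$. Ring agents $i$ and $i+1$ are joined by the link $\sum_{v\equiv i}p_vp_{v+1}$.

**The price.** A controller, of any type, chooses $V\in[-R,R]$, where $R=2L+3$. Through $k$ channels and a private term, it receives $V(\sum_vp_v-L)$. Through another $k$ channels, ring agent $i$ is charged $(1+\theta_i)V$ times its mass.

**The two players.** Agents of types $0$ and $1$ choose distributions $x$ and $y$ on $[m]$. Add the links
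$$-\sigma\sum_{r=1}^mx_r\,p_{r\ell+1},\qquad\sigma\sum_{r=1}^mp_{r\ell}\,(My)_r,\qquad\frac{\sigma^2}{\theta_0}\,x^\top Ay .$$
A final channel from the controller pays $-\sigma V\sum_r(My)_r$ to the agent choosing $y$.

The field on $p_v$ is
$$F_v=p_{v-1}+\theta_vp_{v+1}-(1+\theta_v)V+h_v, \tag{5}$$
where $h_{r\ell+1}=-\sigma x_r$, $h_{r\ell}=\sigma\theta_0(My)_r$, and all other $h_v$ vanish. The entries of $\theta_0M$ lie in $[-1,1]$, so $|h_v|\le\sigma$.

**Step 1: the total mass is within $\eta$ of $L$.** Put $E=\sum_vp_v-L$, and suppose that $|E|>\eta$. The controller's condition $R|E|-VE\le\eta$ gives $V\operatorname{sign}(E)>2L+2$.

If $E>0$, then all $F_v\le-1$. The deviation to zero shows that each ring agent has mass at most $\eta$, which contradicts $E>0$. If $E<0$, then all $F_v\ge1$ and each ring agent has mass below $L$. It could gain at least $1$ by raising one variable by $1$, again a contradiction.

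Thus $|E|\le\eta$. Each ring agent can now raise any one variable by $1$, or lower it to $0$. Therefore
$$F_v\le\eta\qquad\text{and}\qquad p_vF_v\ge-\eta\qquad\text{for all }v. \tag{6}$$

**Step 2: every variable is at least $\gamma$.** From $F_{v+1}\le\eta$ we obtain
$$p_v\le(1+\theta_{v+1})V+\sigma+\eta .$$
By Step 1, some $p_v$ is at least $1-\eta$. Hence $V\ge1/4$, and every variable is at most $2V+\sigma+\eta$.

Suppose that $p_v\ge\gamma$. Then $F_v\ge-\eta/\gamma$ by (6), and (5) gives
$$\begin{aligned}p_{v-1}&\ge(1+\theta_v)V-\theta_v(2V+\sigma+\eta)-\sigma-\eta/\gamma\\&\ge(1-\theta)/4-2\sigma-\eta-\eta/\gamma\ \ge\ \gamma .\end{aligned}$$
Starting from a variable that is at least $1-\eta$, this bound propagates around the whole ring. By (6), $|F_v|\le\eta/\gamma$ for all $v$.

**Step 3: the ring transmits $x$ in one direction.** Put $d_v=p_v-V$. Equation (5) becomes
$$d_{v-1}=-\theta_vd_{v+1}-h_v+F_v. \tag{7}$$
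In particular, $\|d\|_\infty\le(\sigma+\eta/\gamma)/(1-\theta)\le1$.

For $r\ell+2\le v<(r+1)\ell$ we have $h_v=0$, so $|d_{v-1}|\le\theta|d_{v+1}|+\eta/\gamma$. Iterating along this interval yields
$$|d_{r\ell+1}|,\ |d_{r\ell+2}|\ \le\ \theta^{\ell/2-2}+\frac{\eta}{\gamma(1-\theta)}\ =\ O(\eta).$$
Applying (7) at $v=r\ell+1$ now gives $d_{r\ell}\approx\sigma x_r$.

The field of $x$ is therefore
$$\sigma^2Ay-\sigma\theta_0\,(p_{r\ell+1})_r\ \approx\ \sigma^2Ay-\sigma\theta_0V\mathbf 1 ,$$
and a multiple of $\mathbf 1$ has no effect on a probability simplex. The field of $y$ is
$$\sigma M^\top(d_{r\ell})_r+\frac{\sigma^2}{\theta_0}A^\top x\ \approx\ \sigma^2B^\top x .$$
Since $\sigma$ is a constant, $(x,y)$ is an $\varepsilon$-NE of $(A,B)$ for a suitable inverse-polynomial $\eta$. □

**Theorem 12.** *The pattern $Z(\theta_0,\dots,\theta_{k-1})$ is hard whenever $|\prod_i\theta_i|<1$.*

*Proof.* By Lemma 9, assume that no $\theta_i$ is zero. The cycle obtained by repeating the list of labels twice maps homomorphically to the given one. So we may assume that $k$ is even and $0<\prod_i\theta_i<1$. We use induction on $k$.

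If $k=2$, the two parallel edges have labels $(\theta_0,1)$ and $(1,\theta_1)$. These are independent, so the pattern is hard.

If $k\ge4$ and some $\theta_i$ is negative, apply Lemma 5 to the path $i-1,i,i+1,i+2$. The new edge has label $(\theta_{i-1}\theta_i\theta_{i+1},1)$. It closes a cycle of length $k-2$ with the same product, which is hard by induction.

Otherwise all $\theta_i$ are positive. Rescaling the vertices by positive rationals $\mu_i$ and renormalising the labels replaces $\theta_i$ by $\theta_i\mu_i/\mu_{i+1}$. In this way we can reach any list of positive rationals with the same product. Choose one whose entries are all below $1$, and apply Proposition 11. □

### 4.4 Completing the classification

*Proof (Theorem 3).* Proposition 2 gives part 1 and the upper bounds of part 2. If a tame block $\mathcal B$ is contested, then after rescaling the path $-+-$ maps homomorphically to $G_{\mathcal B}$. Proposition 8 and Lemma 4 complete part 2.

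For part 3, let $\mathcal B$ be a block that is not tame, so that $|\mathcal B|\ge2$. By Lemma 4, it suffices to show that $G_{\mathcal B}$ is hard. All pairs below lie in $\mathcal B$.

*Case 1: some $W_{ij}$ has dimension two.* There are two parallel edges with independent labels, so $G_{\mathcal B}$ is hard.

*Case 2: some $W_{ij}$ is a coordinate axis.* The corresponding one-way influence lies on a directed cycle of the block. Along this cycle, choose edges with a nonzero entry at the influenced player, and normalise their labels to $(\theta_i,1)$. One $\theta_i$ is zero, and Lemma 9 applies.

*Case 3: neither case above holds, and $\mathcal B$ is not balanced.* Every label now has two nonzero entries. Choose weights $\lambda_i>0$ satisfying $\lambda_i|w_i|=\lambda_j|w_j|$ on a spanning tree. Some other edge violates this equation, and closes a cycle with $|\prod_i\theta_i|\ne1$. Reversing the cycle inverts this product, so Theorem 12 applies in one of the two directions.

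*Case 4: $\mathcal B$ is balanced.* Rescale so that every edge is $+$ or $-$. Let $T_0$ be the set of vertices incident to a $+$ edge. It is nonempty because $\mathcal B$ is not a zero-sum block. Every vertex is joined to $T_0$ by a possibly empty walk of $-$ edges, namely a shortest path to $T_0$.

Suppose that, for each vertex, all such walks have the same parity. Let $T$ consist of the vertices of even parity and $D$ of those of odd parity. Every $+$ edge lies in $T_0\subseteq T$, and every $-$ edge joins $T$ to $D$. Then $\mathcal B$ is a team block, a contradiction.

Hence an odd walk of $-$ edges joins two vertices of $T_0$, possibly equal. Extend it by a $+$ edge at each end. This gives a homomorphism to $G_{\mathcal B}$ from a path labelled $+,-,\dots,-,+$ with an odd number of $-$ edges. Lemma 5 replaces three consecutive $-$ edges by one. By induction from Proposition 7, this path is hard, and so is $G_{\mathcal B}$. □

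## 5 IMPLICATIONS FOR TEAM GAMES

We first show that the class introduced in [19] cannot be enlarged.

**Corollary 13 (MATGs are maximal).** *Fix a partition of the players into at least two teammates and at least one adversary. Let $\mathcal C$ be a convex hereditary class containing all MATGs with this partition. If $\mathcal C$ contains even one game that is not strategically equivalent to such an MATG, then $\mathrm{Nash}(\mathcal C)$ is PPAD-complete for inverse-polynomial $\varepsilon$.*

*Proof.* The interaction space of two teammates contains $(1,1)$. That of a teammate and an adversary contains $(1,-1)$. So there is a single block.

Suppose that this block is tame. Then it is a team block with the given partition and with equal weights, and all spaces between adversaries are zero. By Lemma 1(b), every game in $\mathcal C$ is strategically equivalent to an MATG with this partition. This is a contradiction, so part 3 of Theorem 3 applies. □

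Next consider two-team games. Fix the teams and a family $\mathcal E$ of sets of players. One team maximises $U=\sum_{S\in\mathcal E}f_S(a_S)$ and the other minimises it, where the functions $f_S$ are arbitrary. Call two players adjacent if some $S\in\mathcal E$ contains both.

**Corollary 14 (Independence is necessary).** *This class admits an FPTAS if, in each connected component of the adjacency graph, one of the two teams has no adjacent members. Otherwise it is PPAD-complete for inverse-polynomial $\varepsilon$.*

*Proof.* The blocks are the components, and they are balanced. Under the stated condition, each is a team block.

Otherwise, some component contains a cooperative pair in each team. Take a shortest path from a maximiser that belongs to a cooperative pair to a minimiser that belongs to one. By minimality, all its edges are competitive. Its length is odd because its ends lie in different teams. A team block contains no such path, since both ends would lie in $T$. The block is not zero-sum either, so it is not tame. □

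Finally, tractability requires exact agreement about relative stakes.

**Corollary 15.** *Fix a rational $\rho$, and consider the three-player games*
$$u_1=f_{12}+f_{13},\qquad u_2=f_{12}+f_{23},\qquad u_3=f_{23}+\rho f_{13},$$
*where each $f_{ij}$ is an arbitrary function of $(a_i,a_j)$. For $\rho=1$, an exact NE is computable in polynomial time. For every $\rho\ne1$, the problem is PPAD-complete for inverse-polynomial $\varepsilon$.*

*Proof.* There is one block, and it is balanced only if $|\rho|=1$. For $\rho=1$ it is a team block without adversaries. For $\rho=-1$, its cooperative pairs would put all three players in $T$, although players $1$ and $3$ compete. So it is not tame. □

## 6 CONCLUSIONS AND FUTURE WORK

We have determined the complexity of Nash equilibria in every convex hereditary class of games with a fixed number of players. Unless PPAD is solvable in polynomial time, the classes with an FPTAS are exactly those assembled, block by block, from zero-sum polymatrix games and MATGs. Among these, CLS-hardness arises when two teammates interact with each other and each also faces an adversary in their block. All the remaining tame classes are solvable exactly in polynomial time.

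Three directions lie outside the theorem. The first is succinct games with a growing number of players, where the weights $\lambda_i$ need no longer be constants. The second is hereditary classes that are not convex, where low rank is a further source of tractability [18]. The third is constant accuracy: our reductions lose polynomial factors, so they do not decide which of the PPAD-complete classes admit a polynomial-time approximation scheme.
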